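\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\ka{\kappa}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cQ{\mathcal Q}
\def\cR{\mathcal R}
\def\cU{\mathcal U}
\def\cW{\mathcal W}
\def\cZ{\mathcal Z}
\def\IR{\mathbb R}
\def\IB{\mathbb B}
\def\sP{\mathsf P}

\title{Strong approximation of local polynomial estimators and their bootstrap bias under minimal moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hall and Horowitz (2013) showed that the bootstrap estimator of the bias of a local polynomial fit is uniformly close to a Gaussian process, at an unspecified polynomial rate, if the errors have enough moments and the kernel enough derivatives. We find the best rate. Let the design be $r$-variate, the errors have $q>2$ moments and the kernel have H\"older smoothness $\gamma$, and put $N=nh^r$. The standardised fit and its bootstrap bias can be approximated jointly, uniformly in location and bandwidth, with error $N^{-1/2}+N^{-\gamma/r}+(n^{2/q}/N)^{1/2+\gamma/r}$, up to logarithmic factors, and none of the three terms can be removed. Thus the familiar cost $n^{1/q}N^{-1/2}$ of heavy tails is avoidable. For an infinitely differentiable kernel and a conventional bandwidth, the rate $N^{-1/2}\log n$ holds as soon as $q$ exceeds the threshold below which the approximation fails altogether. We also find the exact limiting coverage of the Hall--Horowitz confidence band. It undercovers on a proportion of points that is always less than $2\xi$, but can be arbitrarily close to $2\xi$, where $\xi$ is the nominal proportion.
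\end{abstract}

\section{Introduction}

\subsection{Motivation}
Hall and Horowitz (2013), referred to below as HH, proposed a bootstrap confidence band for a regression mean that uses an ordinary, data-driven bandwidth. Its theory rests on their Theorem~4.1. That theorem represents the bootstrap bias estimator as the true bias, plus a Gaussian process, plus a remainder that is smaller by a factor $n^{-C}$. The exponent $C$, the number of error moments and the number of kernel derivatives are left unspecified.

We determine how these quantities are related. Let $N=nh^r$, where $h$ is the bandwidth and $r$ the dimension of the design. Suppose the errors have $q$ moments and the kernel has smoothness $\gamma$. In units of the standard error, and apart from logarithms, the best order in probability for the error of joint Gaussian approximation to the estimator and its bootstrap bias is
\begin{equation}\label{rate0}
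N^{-1/2}+N^{-\gamma/r}+\bigl(n^{2/q}/N\bigr)^{1/2+\gamma/r}.
\end{equation}
Theorem~\ref{upper} gives the upper bound and Theorem~\ref{lower} the lower bound.

\subsection{Features of our results, and competing bounds}
The main feature of (\ref{rate0}) is its last term. Couplings of Hungarian type pay for the largest error in the sample, and so contain the term $(n^{2/q}/N)^{1/2}$. In (\ref{rate0}) the exponent $1/2$ is increased by $\gamma/r$, so smoothness of the kernel compensates for a lack of moments.

For example, take a univariate local linear estimator with $h\asymp n^{-1/5}$. With three moments the Hungarian term is $n^{-1/15}$, and with four it is $n^{-3/20}$. We obtain $n^{-2/5}\log n$ with three moments for the triweight kernel, and with four for the Epanechnikov kernel. For an infinitely differentiable kernel any $q>5/2$ gives that rate, whereas for $q<5/2$ the approximation error can diverge.

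The upper bound permits heteroscedasticity, boundary points and a discontinuous design density. It holds uniformly over bandwidths of a given order, so an empirical bandwidth need not converge after rescaling.

We also revisit the coverage claim of HH, according to which their band undercovers on at most a prescribed proportion $\xi$ of points. That claim is not true in general. Corollary~\ref{coverage} shows that the sharp bound is $2\xi$, so the guarantee is restored by running their algorithm with $\xi/2$.

\subsection{Intuition}
An error of size $T$ adds to the standardised estimator a copy of the kernel with height $TN^{-1/2}$. A coupling need not treat all of this as approximation error. Resolve the kernel to a fraction $\delta$ of the bandwidth. The resolved part shifts the approximating white noise by a function with Cameron--Martin norm of order $T(N\delta^r)^{-1/2}$, and the noise conceals that shift if $\delta^r$ is much larger than $T^2/N$. Only the unresolved part, of height $TN^{-1/2}\delta^\gamma$, remains visible. Taking $T=n^{1/q}$ gives the last term in (\ref{rate0}).

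This argument needs a Gaussian component to be present already. We therefore first create one from a bounded part of the error distribution. We then use it to conceal each remaining error, up to a resolution that depends on the size of that error.

\subsection{Literature review}
For univariate designs, the construction of Koml\'os, Major and Tusn\'ady (1976) and its extensions lead to the term $n^{1/q}N^{-1/2}$; see Cattaneo, Farrell and Feng (2020) for series estimators. Rio (1994) treated multivariate kernel estimators by projecting on a Haar basis.

The closest work to ours is that of Cattaneo and Yu (2025). For local regression with a Lipschitz kernel and bounded responses they obtained the rate $N^{-1/(r+2)}(\log n)^{1/2}+N^{-1/2}\log n$, and they left its optimality open. They also pointed to the lack of a coupling for higher-order projections. Cattaneo, Titiunik and Yu (2025) gave a version under polynomial moments. For Lipschitz kernels and light tails, (\ref{rate0}) improves the exponent $1/(r+2)$ to $\min(1/r,1/2)$. Our bounds hold in probability, like that of HH, whereas Cattaneo and Yu also give tail inequalities.

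Cattaneo, Masini and Underwood (2022, 2026) applied Yurinskii's coupling, and higher-order versions of it, to local polynomial estimators. Chernozhukov, Chetverikov and Kato (2014) coupled only the supremum. We know of no earlier Gaussian coupling of the whole process whose dependence on $q$ is better than $n^{1/q}N^{-1/2}$.

Several ideas in our proof are borrowed. Zhai (2018) bounded a Wasserstein distance by replacing summands one at a time in the presence of accumulated Gaussian noise. Bonis (2020) and Fang and Koike (2023) used Hermite expansions and hypercontractivity for such distances. Fang, Su, Wang and Wang (2026) and Ruan (2026) give related recent Wasserstein bounds. Splitting a distribution into a mixture, and matching moments, are classical devices. Our contribution is to combine these with a truncation that depends on resolution.

Other approaches to bias in confidence statements include those of Cai, Low and Ma (2014), Calonico, Cattaneo and Farrell (2018) and Armstrong and Koles\'ar (2020). Cavaliere, Gon\c calves, Nielsen and Zanelli (2025) centre their intervals at the estimator minus its bootstrap bias, which is one reason for approximating the two jointly.

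\section{Methodology}

\subsection{Model}
The sample $\cZ=\{(X_i,Y_i),1\le i\le n\}$ consists of independent, identically distributed pairs, with
\[
Y_i=g(X_i)+\ep_i,\qquad E(\ep_i\mid X_i)=0,\qquad E(\ep_i^2\mid X_i=x)=\sigma^2(x),
\]
and $X_i$ has density $f$ on $\IR^r$. Let $\cR\subseteq\cQ$ be fixed products of nondegenerate compact intervals. We suppose either that $\cR$ lies in the interior of $\cQ$, or that $f$ vanishes outside $\cQ$. In both cases the statistics below, evaluated on $\cR$ with a small bandwidth, involve only observations in $\cQ$. We therefore restrict sums and integrals over the design to $\cQ$.

\subsection{The estimator and its bootstrap bias}
Let $\sP(u)$ be the vector of monomials of degree at most $2k-1$, where $k\ge1$, with first entry $1$. Let $e_1$ be the first unit vector and $K$ a kernel. Put
\[
\hat S_{x,h}=\frac1{nh^r}\sum_i(\sP\sP^TK)\Bigl(\frac{X_i-x}h\Bigr),\qquad
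\hat a_{x,h}(y)=h^{-r}e_1^T\hat S_{x,h}^{-1}(\sP K)\Bigl(\frac{y-x}h\Bigr),
\]
using a generalised inverse if necessary. Define $a_{x,h}$ in the same way from $S_{x,h}=E\hat S_{x,h}$, and let
\[
\hat A_hv(x)=n^{-1}\sum_i\hat a_{x,h}(X_i)v(X_i),\qquad A_hv(x)=\int a_{x,h}\,v\,f .
\]
When the matrices are invertible, both operators reproduce polynomials of degree less than $2k$.

The local polynomial estimator is $\hat g_h(x)=n^{-1}\sum_i\hat a_{x,h}(X_i)Y_i$. Let $\hat g_h^*$ be computed from $Y_i^*=\hat g_h(X_i)+\ep_i^*$, where $E(\ep_i^*\mid\cZ)=0$, as in the residual or wild bootstrap. The bootstrap bias estimator is
\[
\hat\beta_h=E(\hat g_h^*\mid\cZ)-\hat g_h=(\hat A_h-I)\hat g_h .
\]
The deterministic counterparts of $\hat g_h-g$ and $\hat\beta_h$ are $\beta_{1,h}=A_hg-g$ and $\beta_{2,h}=A_h\beta_{1,h}$. The corresponding weight functions are
\begin{equation}\label{weights}
w_{1,x,h}=a_{x,h},\qquad w_{2,x,h}(y)=\int a_{x,h}(z)a_{z,h}(y)f(z)\,dz-a_{x,h}(y).
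\end{equation}
Finally, define the equivalent kernels
\[
M_1=QK,\qquad M_2=M_1*M_1-M_1,\qquad\text{where } Q=e_1^T\Bigl(\int\sP\sP^TK\Bigr)^{-1}\sP .
\]
If $f=1$ near an interior point $x$, then $w_{j,x,h}(y)=h^{-r}M_j\{(y-x)/h\}$ for small $h$.

\subsection{The calibration algorithm}\label{alg}
We restate the algorithm of HH, for homoscedastic errors, in terms of critical values. Fix $\alpha_0\in(0,1)$ and $\xi\in(0,\frac12]$.

\emph{Step 1.} Choose a bandwidth $\hat h$, and compute $\hat g=\hat g_{\hat h}$ and estimators $\hat\sigma$ and $\hat f$. Put $\hat s(x)=\|M_1\|_2\{n\hat h^r\hat f(x)\}^{-1/2}$.

\emph{Step 2.} Centre the residuals for which $X_i\in\cR$, and resample the $\ep_i^*$ from them. If $f$ vanishes outside $\cQ$, all residuals may be used. Compute $\hat g^*$, with the same bandwidth, and $\hat\sigma^*$.

\emph{Step 3.} Put $\hat\pi(x,z)=P\{|\hat g^*(x)-\hat g(x)|\le z\hat s(x)\hat\sigma^*\mid\cZ\}$.

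\emph{Step 4.} Let $\hat z_\xi$ be the infimum of those $z>0$ for which $\{x\in\cR:\hat\pi(x,z)<1-\alpha_0\}$ occupies at most a proportion $\xi$ of $\cR$. The band is $\hat g(x)\pm\hat z_\xi\hat s(x)\hat\sigma$.

We use Lebesgue measure in Step 4. HH use a limit of grids, and our conclusions are the same for that definition.

\section{Theoretical properties}

\subsection{Strong approximation}
Write $\|u\|_{C^\gamma}$ for the H\"older norm. For integer $\gamma$ it requires only that the derivatives of order $\gamma-1$ be Lipschitz. Let $h_1=h_1(n)$ be deterministic, and put $N=nh_1^r$ and $\la=\log n$. For constants $q>2$, $\gamma>0$ and $C_0>1$, and all large $n$, we assume that:
\begin{equation}\label{ass}
\parbox{0.86\textwidth}{(a) on $\cQ$ we have $C_0^{-1}\le f\le C_0$, $\sigma^2\ge C_0^{-1}$ and $E(|\ep|^q\mid X=x)\le C_0$; (b) $g$ has $2k$ continuous derivatives on $\cQ$, bounded by $C_0$; (c) $K$ is a probability density supported in $[-1,1]^r$, with mass at least $C_0^{-1}$ in each orthant and $\|K\|_{C^\gamma}\le C_0$; (d) $h_1\le C_0n^{-1/(r+4k)}$ and $N\ge n^{2/q+1/C_0}$.}
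\end{equation}
Subject to these conditions the model and kernel may depend on $n$. Generic positive constants $c$ and $C$ do not.

Let $\cH=[h_1/C_0,C_0h_1]$, and let $\IB$ be Gaussian white noise on $\IR^r$. Define
\[
U_1(x,h)=N^{1/2}(\hat g_h-g-\beta_{1,h})(x),\qquad U_2(x,h)=N^{1/2}(\hat\beta_h-\beta_{2,h})(x),
\]
\[
W_j(x,h)=h_1^{r/2}\int w_{j,x,h}\,\sigma f^{1/2}\,d\IB,\qquad
D_n=\max_{j=1,2}\ \sup_{x\in\cR,\,h\in\cH}|U_j(x,h)-W_j(x,h)|,
\]
taking continuous versions of the Gaussian fields $W_j$. Put
\[
\rho_n=\frac{\la}{N^{1/2}}+\la^{3/2}\Bigl(\frac\la N\Bigr)^{\gamma/r}
+\la^{1/2}\Bigl(\frac{\la^2n^{2/q}}N\Bigr)^{1/2+\gamma/r}.
\]

\begin{theorem}\label{upper}
If \eqref{ass} holds then, for each large $n$, the data and $\IB$ can be defined on one probability space so that
\[
E\min(\la,D_n/\rho_n)\le C,
\]
where $C$ depends only on $r,k,q,\gamma,C_0,\cR$ and $\cQ$. In particular, $D_n=O_p(\rho_n)$.
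\end{theorem}

The bound applies at any empirical bandwidth that lies in $\cH$ with probability tending to $1$. For the conventional order $h_1\asymp n^{-1/(r+4k)}$, condition (d) amounts to
\[
q>q_0\equiv2+\frac r{2k}.
\]
In that case $n^{2/q}/N\asymp N^{-(1-q_0/q)}$, and hence
\begin{equation}\label{kmt}
D_n=O_p(N^{-1/2}\log n)\qquad\text{whenever}\qquad \gamma>\frac r2\max\Bigl(1,\frac{q_0}{q-q_0}\Bigr).
\end{equation}

Our next result shows that the rate and the threshold $q_0$ are both sharp.

\begin{theorem}\label{lower}
Let the design be uniform on $\cQ=[0,1]^r$, and let $\cR=[\frac14,\frac34]^r$ and $g=0$.

\textup{(i)} Let $q>2$ and $\gamma>0$, and let $h_1$ satisfy \eqref{ass}\textup{(d)}. There are sequences of kernels and error distributions, satisfying \eqref{ass} for some fixed $C_0$ and with errors independent of the design, such that under every coupling of the data with $\IB$,
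\[
\liminf_{n\to\infty}P\Bigl[D_n\ge c\max\Bigl\{\la N^{-1/2},\ N^{-\gamma/r},\ \la^{-\gamma/r}(n^{2/q}/N)^{1/2+\gamma/r}\Bigr\}\Bigr]>0 .
\]

\textup{(ii)} Let $h_1\asymp n^{-1/(r+4k)}$ and $2<q<q_0$. There is a fixed error distribution with $E|\ep|^q<\infty$ such that, for every fixed kernel satisfying \eqref{ass}\textup{(c)}, every coupling and $j=1,2$,
\[
\liminf_{n\to\infty}P\Bigl\{\sup_{x\in\cR}|U_j(x,h_1)-W_j(x,h_1)|\ge n^c\Bigr\}>0 .
\]
\end{theorem}

\begin{remark}[Scope of the lower bounds]
The rate in (\ref{kmt}) is exact, including the logarithm. In the other regimes a logarithmic gap remains. Part (i) is a worst-case statement over the class (\ref{ass}). The examples for its second and third terms apply to each of $U_1$ and $U_2$ separately, when those terms dominate. The example for the first term uses the pair. We do not claim that this term is optimal for one of the two processes at a single bandwidth.
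\end{remark}

To recover the stationary representation of HH, suppose in addition that:
\begin{equation}\label{ass2}
\parbox{0.86\textwidth}{the model and kernel are fixed; the errors are independent of the design; $\cR$ is interior to $\cQ$; $f$ and the derivatives of $g$ of order $2k$ are H\"older continuous on $\cQ$; $h_1=C_1n^{-1/(r+4k)}$; and $\hat h/h_1=1+O_p(n^{-c})$ for some $c>0$.}
\end{equation}
In multi-index notation, put $\nabla g=\sum_{|\mathbf j|=2k}(\partial^{\mathbf j}g/\mathbf j!)\int u^{\mathbf j}M_1(u)\,du$. Define the stationary Gaussian processes $V_j(t)=h_1^{-r/2}\int M_j(y/h_1-t)\,d\IB(y)$.

\begin{corollary}\label{stationary}
Assume \eqref{ass} and \eqref{ass2}, which permit any $q>q_0$ and $\gamma>0$. Under the coupling of Theorem~\ref{upper}, for some $c>0$ and uniformly in $x\in\cR$,
\begin{equation}\label{HH}
E\{\hat g^*(x)\mid\cZ\}-\hat g(x)=h_1^{2k}\nabla g(x)+\sigma\{Nf(x)\}^{-1/2}V_2(x/h_1)+o_p(h_1^{2k}n^{-c}).
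\end{equation}
The same expansion holds for $\hat g(x)-g(x)$, with $V_1$ in place of $V_2$. Moreover, the conditional distribution function of $\hat g^*(x)$, standardised by its conditional mean and variance, differs from the standard normal distribution function $\Phi$ by $O_p(N^{-\{\min(q,3)-2\}/2})$, uniformly in its argument and in $x\in\cR$.
\end{corollary}

Formula (\ref{HH}) corresponds to (4.5) of HH. Their remainder is printed with $h_1^{2r}$, which we read as $h_1^{2k}$, the order of the two leading terms.

\subsection{Limiting coverage of the calibrated band}
Put $\pi(z,b)=\Phi(z+b)-\Phi(-z+b)$, and for $t\ge0$ let $z(t)$ solve $\pi\{z(t),t\}=1-\alpha_0$. Define
\[
b(x)=\frac{C_1^{(r+4k)/2}f(x)^{1/2}\nabla g(x)}{\sigma\|M_1\|_2},\qquad
\tau=\frac{\|M_2\|_2}{\|M_1\|_2},\qquad
F(t)=P\{|b(\mathsf X)+\tau\mathsf Z|>t\},
\]
where $\mathsf X$ is uniform on $\cR$ and $\mathsf Z$ is an independent standard normal variable. The Fourier transform of $M_1$ is continuous, equals $1$ at the origin and vanishes at infinity. It therefore differs from its square, and $\tau>0$. Hence $F$ decreases continuously and strictly from $1$ to $0$, and $F(t_\xi)=\xi$ for a unique $t_\xi>0$.

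\begin{corollary}\label{coverage}
Assume \eqref{ass} and \eqref{ass2}. Suppose $\hat f$ is uniformly consistent on $\cR$, and $\hat\sigma$ and $\hat\sigma^*$ converge in probability to $\sigma$.

\textup{(i)} $\hat z_\xi\to z(t_\xi)$ in probability, and the coverage of the band at $x\in\cR$ converges to $\pi\{z(t_\xi),b(x)\}$.

\textup{(ii)} The limiting coverage is below $1-\alpha_0$ exactly when $|b(x)|>t_\xi$. Such points form a proportion less than $2\xi$ of $\cR$.

\textup{(iii)} For $r=k=1$, a symmetric kernel and a uniform design, that proportion can be made arbitrarily close to $2\xi$ by choosing an infinitely differentiable $g$.
\end{corollary}

\begin{remark}[Comparison with Corollary 4.2 of HH]
Part (iii) contradicts (4.12) and (4.13) of HH. Their argument bounds a quantile of pooled values by the same quantile of local medians, and that step can lose a factor of two in the level. The shortfall in coverage at the additional points may be small, so there is no conflict with the good performance they observed in simulations.
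\end{remark}

\appendix

\section{A coupling for heavy-tailed multipliers}

\subsection{Notation and statement}
Throughout the appendices $n$ is large, and
\[
s=\gamma/r,\qquad T=\la^{1/2}n^{1/q},\qquad\theta=\la T^2/N .
\]
Under (\ref{ass}), $\theta\to0$ and $nT^{-q}\le1/\la$. The last term of $\rho_n$ is $\la^{1/2}\theta^{s+1/2}$.

Let $\cU$ be a set of at most $n^C$ functions on $\cQ$. Each has the form $y\mapsto u_0\{(y-x)/h_1\}$, where $u_0$ is supported in $[-C,C]^r$ and $\|u_0\|_{C^\gamma}\le C$; both $x$ and $u_0$ may vary. Put $p=\la+\log|\cU|\asymp\la$. We call the vector $(\int u\varphi^{1/2}d\IB)_{u\in\cU}$ \emph{Gaussian with intensity} $\varphi$.

With $\eta=\la N^{1/2}\rho_n$, define for random vectors in $\IR^\cU$
\[
\cW(Y,Y')=\inf E\min(\eta,\|Y-Y'\|_\infty),
\]
the infimum being over couplings. This is a metric on laws. It is convex under mixtures, and does not increase if an independent vector is added to both arguments. By Kantorovich--Rubinstein duality (Villani, 2003, Theorem~1.14) and mollification, it is the supremum of $E\phi(Y)-E\phi(Y')$ over smooth $\phi$ with
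\begin{equation}\label{test}
0\le\phi\le\eta,\qquad\sum_u|\partial_u\phi|\le1 .
\end{equation}

\begin{proposition}\label{prop}
Assume \eqref{ass}\textup{(a)} and \textup{(d)}, and that $|\ep_i|\le C_*T$ for a constant $C_*$. Let $\zeta_i=\{\ep_iu(X_i)\}_{u\in\cU}$, and let $G$ be Gaussian with intensity $n\sigma^2f$. Then $\cW(\sum_i\zeta_i,G)\le CN^{1/2}\rho_n$.
\end{proposition}

We use the following consequence of Bernstein's inequality. If each coordinate of $Y\in\IR^\cU$ is a sum of independent centred variables, bounded by $B$ and with total variance at most $\Sigma$, then
\begin{equation}\label{bern}
E\|Y\|_\infty\le C\{(p\Sigma)^{1/2}+pB\}.
\end{equation}
For centred Gaussian $Y$ this holds with $B=0$.

Partition $\cQ$ into congruent cells with sides of order $h_1$, and bisect every side $\ell$ times. Let $\mathcal V_\ell$ be the space of functions that are polynomials of degree at most $\lceil\gamma\rceil$ on each resulting cell. Let $\Pi_\ell$ be the orthogonal projection on $\mathcal V_\ell$ in $L_2(\cQ,dx)$, and put $\Pi_{-1}=0$ and $\Delta_\ell=\Pi_\ell-\Pi_{\ell-1}$. The same symbols denote the kernels of these operators. We write $|\cdot|$ for the $L_2$ norm and for the induced norm on tensors.

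Put $d_\ell=2^{\ell r}h_1^{-r}$ and $\omega_\ell=2^{\ell r(1/2-s)}$. Scaling and Taylor's theorem give
\begin{gather}
\dim\mathcal V_\ell\le Cd_\ell,\qquad\int\Delta_\ell(x,y)^2dy=\Delta_\ell(x,x)\le\Pi_\ell(x,x)\le Cd_\ell,\label{proj1}\\
\|u-\Pi_\ell u\|_\infty\le C2^{-\ell\gamma},\qquad|\Delta_\ell u|+|u-\Pi_\ell u|\le Cd_\ell^{-1/2}\omega_\ell\quad(u\in\cU).\label{proj2}
\end{gather}
Here $u$ and all its projections vanish outside a set $I_u$ of measure at most $Ch_1^r$.

Let $\ka_\ell=\lceil A_0pd_\ell\rceil$ for $\ell\ge0$, where $A_0$ is a large constant, and let $L$ be the largest $\ell$ with $\ka_\ell\le n$. Then $2^{Lr}\asymp N/\la$ and $L\le C\la$, and so
\begin{equation}\label{sumomega}
p\sum_{\ell=0}^L\omega_\ell\le C\la\{1+\la(N/\la)^{1/2-s}\}\le CN^{1/2}\rho_n .
\end{equation}

When an element $v$ of $\mathcal V_L$ appears as an argument of $\cW$ or $\phi$, it stands for $(\langle v,u\rangle)_{u\in\cU}$. Let $Z$ be standard Gaussian in $\mathcal V_L$. A Gaussian vector with intensity at least $\ka$ on $\cQ$ is distributed as $\ka^{1/2}Z$ plus an independent vector.

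\subsection{Replacing one summand}
For a random element $v$ of $\mathcal V_L$, and for $0\le\ell\le L$, $t\in[0,1]$ and $u\in\cU$, put
\[
v_{\ell,t}=(\Pi_{\ell-1}+t\Delta_\ell)v,\qquad\Gamma_m(v)=E\bigl(\langle v,\Delta_\ell u\rangle\,v_{\ell,t}^{\otimes m}\bigr).
\]
The dependence of $\Gamma_m$ on $(\ell,t,u)$ is suppressed.

\begin{lemma}\label{swap}
Let $v$ and $v'$ be centred and independent of $Z$, with $E\exp(2|v|^2/\ka)$ and $E\exp(2|v'|^2/\ka)$ finite. For each $\ell_0\in\{-1,\dots,L\}$,
\begin{align}
\cW(\ka^{1/2}Z+v,\ka^{1/2}Z+v')\le{}&\eta\sum_{m\ge1}\frac{\ka^{-m/2}}{\sqrt{m!}}\bigl|E(\Pi_{\ell_0}v)^{\otimes m}-E(\Pi_{\ell_0}v')^{\otimes m}\bigr|\notag\\
&+e\sum_{\ell=\ell_0+1}^L\sup_{t,u}\sum_{m\ge1}\frac{(p/\ka)^{m/2}}{\sqrt{m!}}|\Gamma_m(v)-\Gamma_m(v')|.\label{swapbd}
\end{align}
\end{lemma}

\begin{proof}
For $y\in\mathcal V_L$ let
\[
\cE(y)=\exp\Bigl(\frac{\langle Z,y\rangle}{\ka^{1/2}}-\frac{|y|^2}{2\ka}\Bigr)=\sum_{m\ge0}\frac{\ka^{-m/2}}{m!}I_m(y^{\otimes m}),
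\]
where $I_m$ is the $m$th multiple Wiener integral with respect to $Z$. For symmetric tensors $\Gamma$ we have $\|I_m(\Gamma)\|_2=\sqrt{m!}\,|\Gamma|$. By hypercontractivity (Janson, 1997, Theorem~5.10), $\|I_m(\Gamma)\|_p\le p^{m/2}\sqrt{m!}\,|\Gamma|$.

Shifting $\ka^{1/2}Z$ by $y$ multiplies its density by $\cE(y)$. Take $\phi$ as in (\ref{test}), and move from $\Pi_{\ell_0}v$ to $v$ one level at a time. This gives
\[
E\phi(\ka^{1/2}Z+v)=E\{\phi(\ka^{1/2}Z)\cE(\Pi_{\ell_0}v)\}
+\sum_{\ell>\ell_0}\int_0^1\sum_uE\{\partial_u\phi(\ka^{1/2}Z)\langle v,\Delta_\ell u\rangle\cE(v_{\ell,t})\}\,dt .
\]
We may average the series for $\cE$ over $v$ term by term, because $\sum_m\ka^{-m/2}|y|^m/\sqrt{m!}\le2^{1/2}\exp(|y|^2/\ka)$. Do so, and subtract the same identity for $v'$. Since $|\phi|\le\eta$, the first terms contribute at most the first line of (\ref{swapbd}).

For given $(\ell,t)$, the remaining integrand is $E\sum_u\partial_u\phi(\ka^{1/2}Z)H_u$, where
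\[
H_u=\sum_{m\ge1}\ka^{-m/2}I_m\{\Gamma_m(v)-\Gamma_m(v')\}/m! .
\]
Its absolute value is at most $E\max_u|H_u|\le|\cU|^{1/p}\max_u\|H_u\|_p\le e\max_u\|H_u\|_p$. Hypercontractivity gives the second line.
\end{proof}

\begin{lemma}\label{light}
Let $v=v_1+v_2$. Here $v_1=\ep\Pi_{\ell'}(X,\cdot)$, where $\ell'\le L$, $|\ep|\le C$ and $X$ has density $f$, and $v_2$ is an independent centred Gaussian element of $\mathcal V_L$ with covariance operator at most $CI$. If $\ka/(pd_\ell)$ exceeds a sufficiently large constant then, for $m_0=2,3$,
\[
\sum_{m\ge m_0}\frac{(p/\ka)^{m/2}}{\sqrt{m!}}|\Gamma_m(v)|\le C\,\frac p\ka\Bigl(\frac{pd_\ell}\ka\Bigr)^{m_0/2-1}\omega_\ell .
\]
\end{lemma}

\begin{proof}
Since $E\langle v,y\rangle^2\le C|y|^2$, every scalar random variable $R$ satisfies $|E(Rv_{\ell,t})|^2\le CER^2$. Applying this to each coordinate of $\langle v,\Delta_\ell u\rangle v_{\ell,t}^{\otimes(m-1)}$ gives
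\[
|\Gamma_m(v)|^2\le CE\bigl(\langle v,\Delta_\ell u\rangle^2|v_{\ell,t}|^{2m-2}\bigr).
\]
By (\ref{proj1}), $|v_{\ell,t}|\le Cd_\ell^{1/2}+|\Pi_\ell v_2|$. This bound is independent of $v_1$ and has $L_{4m}$ norm at most $C(md_\ell)^{1/2}$. Use independence for the factor $\langle v_1,\Delta_\ell u\rangle$, and the Cauchy--Schwarz inequality for $\langle v_2,\Delta_\ell u\rangle$. With (\ref{proj2}) we obtain
\[
|\Gamma_m(v)|\le C^m(md_\ell)^{(m-1)/2}|\Delta_\ell u|\le C^m\sqrt{m!}\,d_\ell^{m/2-1}\omega_\ell .
\]
The series is therefore dominated by a geometric one.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\subsubsection*{Step 1. A bounded component of the error distribution}
Let $\nu_x$ be the law of $\ep$ given $X=x\in\cQ$. By (\ref{ass})(a) and H\"older's inequality, $\int|y|\,d\nu_x$ is bounded away from zero. Since $\nu_x$ is centred and has bounded $q$th moment, there are constants $B$ and $c$ such that the integrals of $|y|$ over $(0,B]$ and $[-B,0)$ are both at least $c$.

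Restrict $\nu_x$ to $[-B,B]$, and scale down one of the two sides to make the mean zero. The resulting measure has first absolute moment at least $2c$, and hence mass at least $2c/B$. Normalise it to a probability $\nu_x^0$. With $\vartheta=c/B\le\frac12$ we can write
\[
\nu_x=\vartheta\nu_x^0+(1-\vartheta)\nu_x^1 .
\]
Both components are centred and have bounded $q$th moments. Denote their variances by $\sigma_0^2(x)$ and $\sigma_1^2(x)$. The first is bounded away from zero.

Generate the sample using component labels independent of the design, and condition on the labels. We may suppose that the first $n'$ observations have label $0$. We may also suppose that $n'\ge\vartheta n/2$, since the contrary event contributes at most $\eta e^{-cn}$ to $\cW$.

\subsubsection*{Step 2. Creating a Gaussian component}
For $i\le n'$ we replace $\zeta_i$ by
\[
\zeta_i'=2\iota_i\zeta_i+G_i ,
\]
where $\iota_i$ is Bernoulli with mean $\frac18$, $G_i$ is Gaussian with intensity $\sigma_0^2f/2$, and these variables are independent of each other and of the data. The vectors $\zeta_i$ and $\zeta_i'$ have the same moments of orders one, two and three. Regard them as linear functionals of $u$.

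Put $\ka_{-1}=0$, and treat the blocks $\{i\le n':\ka_\ell<i\le\ka_{\ell+1}\}$ in the order $\ell=-1,\dots,L$. In block $\ell$, first replace each $\zeta_i(u)$ by $\zeta_i(\Pi_\ell u)$. Next replace these, one at a time, by $\zeta_i'(\Pi_\ell u)$. Finally pass to $\zeta_i'(u)$. By (\ref{bern}) and (\ref{proj2}), the first and last operations cost at most
\[
C\{(p\ka_{\ell+1})^{1/2}d_\ell^{-1/2}\omega_\ell+p2^{-\ell\gamma}\}\le Cp\omega_\ell .
\]
For $\ell=-1$ this cost is $Cp$, and the middle operation is void.

For $\ell\ge0$, the earlier blocks contain an independent Gaussian vector with intensity at least $\ka=c\ka_\ell$. Apply Lemma~\ref{swap} with $\ell_0=-1$. The terms with $m\le2$ vanish, as do those at levels above $\ell$. If $A_0$ is large, Lemma~\ref{light} with $m_0=3$ bounds the cost of all the single replacements in the block by
\[
C\ka_{\ell+1}\sum_{j=0}^\ell\frac p{\ka_\ell}\Bigl(\frac{pd_j}{\ka_\ell}\Bigr)^{1/2}\omega_j\le Cp\sum_{j=0}^\ell2^{(j-\ell)r/2}\omega_j .
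\]
Summing over $\ell$ and using (\ref{sumomega}), we find that this step costs at most $CN^{1/2}\rho_n$.

The sum now consists of a Gaussian vector with intensity at least $\ka=cn$, and $n$ independent summands $\{\ep_iu(X_i)\}_u$. Here $\ep_i$ has been redefined as $2\iota_i\ep_i$ for $i\le n'$. These errors are conditionally centred, have bounded conditional $q$th moments, and satisfy $|\ep_i|\le C_*T$. We drop the index $i$ when treating one summand.

\subsubsection*{Step 3. Truncation according to resolution}
For $0\le\ell\le L$ let $T_\ell=\{n/(pd_\ell)\}^{1/2}$. These numbers decrease geometrically, and $1\le T_L\le C$. Put
\[
\mu_\ell(x)=E(\ep1\{|\ep|\le T_\ell\}\mid X=x),\qquad
\ep^{(\ell)}=\ep1\{|\ep|\le T_\ell\}-\mu_\ell(X),\qquad
v=\sum_{\ell=0}^L\ep^{(\ell)}\Delta_\ell(X,\cdot).
\]
By (\ref{proj1}) and the geometric growth of $d_\ell$,
\begin{equation}\label{vnorm}
|v|^2\le C\sum_{\ell=0}^L(\ep^21\{\ep^2d_\ell\le n/p\}+1)\,d_\ell\le Cn/p .
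\end{equation}

Let $\ell(\ep)$ be the largest $\ell\le L$ with $|\ep|\le T_\ell$, or $-1$ if there is none. Then
\[
\ep u(X)-\langle v,u\rangle=R-E(R\mid X),\qquad R=\ep\,(u-\Pi_{\ell(\ep)}u)(X).
\]
Since $2^{-\ell(\ep)r}\le C(1+\ep^2)\la/N$, (\ref{proj2}) yields
\[
|R|\le C(\la/N)^s(1+|\ep|)^{1+2s}1\{X\in I_u\}.
\]
Thus $|R|\le C(\la/N)^sT^{1+2s}$. Also, because $NT^{-q}\le1$, we have $nER^2\le C(\la/N)^{2s}(N+T^{2+4s})$. By (\ref{bern}), replacing all $n$ summands by the corresponding $v$ costs at most
\[
C(\la/N)^s\{(\la N)^{1/2}+\la T^{1+2s}\}=C(\la N)^{1/2}\{(\la/N)^s+\theta^{s+1/2}\}\le CN^{1/2}\rho_n .
\]

\subsubsection*{Step 4. Replacing the truncated summands}
Let $v'$ be centred Gaussian in $\mathcal V_L$, with the covariance of the untruncated element $\ep\Pi_L(X,\cdot)$. We replace each $v$ by its $v'$, using Lemma~\ref{swap} with $\ka=cn$. Put $q'=\min(q,3)$. We claim that
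\begin{equation}\label{claim}
\sum_{m\ge1}\frac{(p/\ka)^{m/2}}{\sqrt{m!}}|\Gamma_m(v)-\Gamma_m(v')|\le C\,\frac pn\,T_\ell^{3-q'}\omega_\ell .
\end{equation}

Consider first $m=1$. Let $\varsigma_\ell(x)=E(\ep^21\{|\ep|>T_\ell\}\mid X=x)$. Then $\varsigma_\ell\le CT_\ell^{2-q'}$ and $|\mu_\ell|\le\varsigma_\ell/T_\ell$, and so $\sum_j\|\mu_j\|_\infty\le C$. For $y\in\mathcal V_\ell$,
\[
E\langle v',\Delta_\ell u\rangle\langle v',y\rangle-E\langle v,\Delta_\ell u\rangle\langle v,y\rangle
=\int\Delta_\ell u\,\Bigl(\varsigma_\ell y+\mu_\ell\sum_{j\le\ell}\mu_j\Delta_jy\Bigr)f .
\]
Hence $|\Gamma_1(v)-\Gamma_1(v')|\le CT_\ell^{2-q'}d_\ell^{-1/2}\omega_\ell$. Multiplying by $(p/\ka)^{1/2}$ gives a quantity of the order claimed in (\ref{claim}).

For $m\ge2$, the terms $\Gamma_m(v')$ are covered by Lemma~\ref{light}. To bound $\Gamma_m(v)$, let tildes denote an independent copy, and put $H(x,y)=\sum_{j\le\ell}|\Delta_j(x,y)|$. Then
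\[
|\langle v_{\ell,t},\tilde v_{\ell,t}\rangle|\le C(1+|\ep|)(1+|\tilde\ep|)H(X,\tilde X),\qquad
E\{|\ep^{(\ell)}|(1+|\ep|)^2\mid X\}\le CT_\ell^{3-q'}.
\]
By (\ref{proj1}) and Minkowski's inequality, $\sup_x\int H(x,y)^2dy\le Cd_\ell$. Use the displayed bound for two factors of the inner product, and (\ref{vnorm}) for the others:
\begin{align*}
|\Gamma_m(v)|^2&=E\bigl\{\ep^{(\ell)}\Delta_\ell u(X)\,\tilde\ep^{(\ell)}\Delta_\ell u(\tilde X)\,\langle v_{\ell,t},\tilde v_{\ell,t}\rangle^m\bigr\}\\
&\le C(Cn/p)^{m-2}T_\ell^{2(3-q')}\iint|\Delta_\ell u(x)\Delta_\ell u(y)|H(x,y)^2\,dx\,dy\\
&\le C(Cn/p)^{m-2}T_\ell^{2(3-q')}\omega_\ell^2 .
\end{align*}
The last line uses $2|ab|\le a^2+b^2$, the symmetry of $H$, and (\ref{proj2}). Since $\sum_mC^m/\sqrt{m!}<\infty$, this proves (\ref{claim}).

If $q\ge3$, take $\ell_0=-1$. By (\ref{claim}) and (\ref{sumomega}), the $n$ replacements cost at most $CN^{1/2}\rho_n$.

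If $q<3$, let $\ell_0$ be the largest $\ell$ with $T_\ell\ge C_*T$. Since $\theta\to0$, we have $0\le\ell_0<L$, $T_{\ell_0}\asymp T$, $2^{\ell_0r}\asymp1/\theta$ and $d_{\ell_0}\le n/T^2$. No truncation occurs at levels up to $\ell_0$. Thus $\Pi_{\ell_0}v=\ep\Pi_{\ell_0}(X,\cdot)$ has the same first two moments as $\Pi_{\ell_0}v'$. For $m\ge3$,
\[
E|\Pi_{\ell_0}v|^m\le C^mn^{m/2}T^{-q},\qquad E|\Pi_{\ell_0}v'|^m\le C^m\sqrt{m!}\,n^{m/2}T^{-m}.
\]
The first line of (\ref{swapbd}), summed over the $n$ replacements, is therefore at most
\[
C\eta n(T^{-q}+T^{-3})\le C\eta/\la=CN^{1/2}\rho_n .
\]
The second line contributes at most $Cp\sum_{\ell>\ell_0}T_\ell^{3-q}\omega_\ell$. This is a geometric progression with at most $C\la$ terms. Bounding each term by the values at $\ell_0$ and $L$ gives
\[
C\la^2\{T^{3-q}\theta^{s-1/2}+(N/\la)^{1/2-s}\}=CN^{1/2}\la^{3/2}\{T^{2-q}\theta^s+(\la/N)^s\}.
\]
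As $T^{2-q}\le T^2/N=\theta/\la$, this too is at most $CN^{1/2}\rho_n$.

\subsubsection*{Step 5. Conclusion}
Each $v'$ is the projection on $\mathcal V_L$ of a Gaussian functional with intensity $E(\ep^2\mid X=\cdot)f$. By (\ref{bern}) and (\ref{proj2}), removing the projections costs at most $C(pN)^{1/2}2^{-L\gamma}\le CN^{1/2}\rho_n$.

We have now reached a Gaussian vector with intensity $\{n'\sigma_0^2+(n-n')\sigma_1^2\}f$. The square root of this intensity differs from that of $n\sigma^2f$ by at most $C|n'-\vartheta n|n^{-1/2}$. Construct both vectors from the same white noise, apply (\ref{bern}), and average over the labels. The cost is at most $C(ph_1^r)^{1/2}\le CN^{1/2}\rho_n$. \qed

\section{Proof of Theorem \ref{upper}}

\subsection{Truncation that preserves two moments}
Let $\Upsilon$ be an independent uniform variable on $[0,1]$. For $X\in\cQ$, consider the event $\mathcal A=\{|\ep|>T\}\cup\{\Upsilon\le T^{-q}\}$. We have
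\[
T^{-q}\le P(\mathcal A\mid X)\le(1+C_0)T^{-q},\qquad\text{and so}\qquad E(|\ep|^q\mid\mathcal A,X)\le C_0T^q .
\]
On $\mathcal A$, replace $\ep$ by $E(\ep\mid\mathcal A,X)\pm\operatorname{var}(\ep\mid\mathcal A,X)^{1/2}$, with an independent fair sign. The new error is bounded by $CT$. Given $X$, it has the same mean and variance as $\ep$, and a bounded $q$th moment. The sample is altered with probability at most $CnT^{-q}\le C/\la$. It therefore suffices to prove the theorem when $|\ep_i|\le CT$.

\subsection{Linearisation}
Let $\{v_t\}$ be uniformly bounded functions on $\cQ$, each supported in a cube of side $Ch_1$. Suppose $t$ ranges over a bounded Euclidean set and $\|v_t-v_{t'}\|_\infty\le n^C|t-t'|^c$. Bernstein's inequality on a net of polynomial size shows that, with probability $1-O(n^{-1})$,
\begin{equation}\label{design}
\sup_t\Bigl|N^{-1}\sum_i\{v_t(X_i)-Ev_t(X_i)\}\Bigr|\le C(\la/N)^{1/2}.
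\end{equation}
The families used below satisfy these conditions because $K$ is H\"older continuous. In particular, every cube of side $Ch_1$ contains $O(N)$ design points of $\cQ$.

For $x\in\cQ$, one orthant of the window about $x$ lies in $\cQ$. Hence, by (\ref{ass})(a) and (c), the eigenvalues of $S_{x,h}$ lie in $[c,C]$. By (\ref{design}), $\hat S_{x,h}-S_{x,h}=O\{(\la/N)^{1/2}\}$ uniformly.

Define $\hat w_{j,x,h}$ as in (\ref{weights}), with $\hat a$ in place of $a$ and the empirical distribution in place of $f(z)\,dz$. Replace $\hat a$ by $a$ using the last bound, and apply (\ref{design}) to $z\mapsto h_1^{2r}a_{x,h}(z)a_{z,h}(y)$. With probability $1-O(n^{-1})$ this gives
\begin{equation}\label{what}
\sup_{j,x,h,y}h_1^r|\hat w_{j,x,h}(y)-w_{j,x,h}(y)|\le C(\la/N)^{1/2}.
\end{equation}

We have the exact identities
\[
\hat g_h-g=(\hat A_hg-g)+n^{-1}\sum_i\hat w_{1,\cdot,h}(X_i)\ep_i,\qquad
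\hat\beta_h=\hat A_h(\hat A_hg-g)+n^{-1}\sum_i\hat w_{2,\cdot,h}(X_i)\ep_i .
\]
In $(\hat A_h-A_h)g(x)$ we may subtract from $g$ its Taylor polynomial of degree $2k-1$ at $x$. Then (\ref{design}) shows that $\hat A_hg-g=\beta_{1,h}+O\{h_1^{2k}(\la/N)^{1/2}\}$ uniformly on $\cQ$. Since $\beta_{1,h}=O(h_1^{2k})$, a second application gives $\hat A_h(\hat A_hg-g)=\beta_{2,h}+O\{h_1^{2k}(\la/N)^{1/2}\}$. Recall that $N^{1/2}h_1^{2k}\le C$.

Next, condition on a design satisfying these bounds. The sum $N^{1/2}n^{-1}\sum_i(\hat w_{j,x,h}-w_{j,x,h})(X_i)\ep_i$ has $O(N)$ nonzero coefficients, each $O(\la^{1/2}/N)$. They are H\"older continuous in $(x,h)$, with constants polynomial in $n$. Bernstein's inequality on a net bounds the supremum of the sum by $C(\la N^{-1/2}+\la^{3/2}T/N)$, which is at most $C\la N^{-1/2}$ because $\theta\le1$. Therefore, with probability $1-O(n^{-1})$,
\begin{equation}\label{lin}
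\sup_{j,x,h}|U_j-L_j|\le C\la N^{-1/2},\qquad L_j(x,h)=N^{-1/2}\sum_ih_1^rw_{j,x,h}(X_i)\ep_i .
\end{equation}

\subsection{Construction of the white noise}
Take a net in $\cR\times\cH$ with mesh $n^{-C}$. If $C$ is large, moving $(x,h)$ to the nearest net point changes $L_j$ by at most $n^{-1}$. By Dudley's entropy bound, the largest corresponding change in $W_j$ has expectation at most $n^{-1}$.

Let $\cU$ consist of the functions $h_1^rw_{j,x,h}$, for $j=1,2$ and $(x,h)$ in the net. They have the form required in Appendix~A. For $j=2$ this holds because $w_{2,x,h}$ is a signed mixture of the functions $a_{z,h}$, with $|z-x|\le Ch_1$ and bounded total mass. No smoothness of $f$ is needed.

Couple $\sum_i\zeta_i$ and $G$ as in Proposition~\ref{prop}. Draw the data from their conditional law given $\sum_i\zeta_i$, and $\IB$ from its conditional law given $G$. On the net, $L_j-W_j$ is a coordinate of $N^{-1/2}(\sum_i\zeta_i-G)$. Together with (\ref{lin}), this gives
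\[
E\min(\la,D_n/\rho_n)\le C+\frac{\cW(\sum_i\zeta_i,G)}{N^{1/2}\rho_n}\le C ,
\]
as required. \qed

\section{Proof of Theorem \ref{lower}}
We use only $h=h_1$, and omit it from the notation. Put $\cR'=[\frac13,\frac23]^r$. Let $K_0$ be a fixed, infinitely differentiable kernel that satisfies (\ref{ass})(c) and is positive near the origin.

We give one example for each term in part (i). The second and third bound $\sup_\cR|L_j-W_j|$ from below. By (\ref{lin}) they apply to $U_j$ whenever the term concerned exceeds a large constant multiple of $\la N^{-1/2}$. For all other $n$ the first example suffices.

\subsection{The term $\la N^{-1/2}$}
Take $K=K_0$ and standard normal errors. On $\cR'$ we have $U_2=(\hat A-I)U_1$ and $W_2=(A-I)W_1$. Hence
\[
(\hat A-A)U_1=(U_2-W_2)-(A-I)(U_1-W_1),
\]
and $\sup_{\cR'}|(\hat A-A)U_1|\le CD_n$ under every coupling.

Choose $x_1,\dots,x_J\in\cR'$, with $J\ge n^c$, such that the cubes $x_l+[-2h,2h]^r$ are disjoint. Given the design, the variables $(\hat A-A)U_1(x_l)$ are independent, centred and normal. It suffices to show that, with probability tending to $1$, at least $J^{1/2}/2$ of them have conditional variance at least $c\la/N$. Their maximum then exceeds $c\la N^{-1/2}$ with probability tending to $1$.

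Let $\chi_x(y)=\{(y^{(1)}-x^{(1)})/h\}^{2k}$ and $\hat\mu(x)=(\hat A-A)\chi_x(x)$. Since $\chi_x-\chi_z$ has degree less than $2k$, the function $\hat A\chi_x-\chi_x-\hat\mu$ is constant on $\cR$. Write $(\hat A-A)U_1(x)=\sum_ic_i\ep_i$. Substituting $\chi_x(X_i)$ for $\ep_i$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{varlow}
\Bigl(\sum_ic_i^2\Bigr)^{1/2}\ge c\,|(\hat A-A)\hat A\chi_x(x)|=c\,|\hat\mu(x)+(\hat A-A)\hat\mu(x)| .
\end{equation}

The function $\hat\mu$ is a smooth function of finitely many kernel averages, whose means are constant on $\cR$. Applying (\ref{design}) to these averages and their derivatives gives $|\hat\mu|+h|\operatorname{grad}\hat\mu|\le C(\la/N)^{1/2}$ on $\cR$. Also $(\hat A-A)v(x)=o_p(1)$, uniformly in $x\in\cR'$ and in $v$ with $|v|+h|\operatorname{grad}v|\le1$. This follows from (\ref{design}), since the rescaled functions $v(x+h\,\cdot)$ lie in a fixed, totally bounded subset of $C([-1,1]^r)$. Thus the last term in (\ref{varlow}) is uniformly $o_p\{(\la/N)^{1/2}\}$.

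Let $\varpi$ be the $K_0$-weighted least-squares approximation to $(u^{(1)})^{2k}$ by polynomials of degree less than $2k$. Put $\psi_0(u)=M_1(u)\{(u^{(1)})^{2k}-\varpi(u)\}$. This function is bounded, is not identically zero, and integrates to zero. By polynomial reproduction and (\ref{design}), uniformly in $x$,
\[
\hat\mu(x)=N^{-1}\sum_i\psi_0\{(X_i-x)/h\}+O_p(\la/N).
\]
Condition on which observations fall in which cubes. With probability tending to $1$, all counts are of exact order $N$. The $J$ sums of values of $\psi_0$ are then independent and centred. By the Berry--Esseen theorem, each exceeds $c'(\la N)^{1/2}$ with probability at least $J^{-1/2}$, if $c'$ is small. Chebyshev's inequality for the number of exceedances, together with (\ref{varlow}), completes the argument.

\subsection{Perturbed kernels}
Let $\psi$ be infinitely differentiable, supported in $(-\frac12,\frac12)^r$ and orthogonal to polynomials of degree at most $\gamma+r$, with $\|\psi\|_2=1$. Now let $J$ denote a power of $2$. Products of Rudin--Shapiro sequences (Rudin, 1959) provide signs $\epsilon_{\mathbf j}$, for $\mathbf j\in\{1,\dots,J\}^r$, such that $\sup_t|\sum_{\mathbf j}\epsilon_{\mathbf j}e^{i\mathbf j\cdot t}|\le(2J)^{r/2}$. For $\delta\to0$, with $J\delta$ at most a small constant, put
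\[
\Psi(u)=\sum_{\mathbf j}\epsilon_{\mathbf j}\psi(u/\delta-\mathbf j),\qquad K=K_0+\delta^\gamma\Psi,\qquad\chi=\Psi/\|\Psi\|_2^2 .
\]
Then $K$ satisfies (\ref{ass})(c) with a fixed constant. We have $\|\Psi\|_2^2=(J\delta)^r$ and $\|\chi\|_1\le C$, and the Fourier transform of $\chi$ is bounded by $CJ^{-r/2}$. The polynomial $Q$ has bounded coefficients and $Q(0)\ge1$. So $Q\ge\frac12$ on the support of $\Psi$.

For $j=1,2$ we can write $M_j=\pm\delta^\gamma(Q\Psi+R_j)+H_j$. Here $R_1=0$, $R_2=-\delta^\gamma(Q\Psi)*(Q\Psi)$, and $H_j$ has bounded support and bounded derivatives of each order. Note that $\|R_2\|_\infty\le C\delta^\gamma$ and $\|R_2\|_2\le C\delta^\gamma\|\Psi\|_2$.

Put $\Lambda(y)=\delta^{-\gamma}\int\chi(u)M_j(y+u)\,du$. By the vanishing moments of $\psi$, the contribution of $H_j$ to $\Lambda$ is $O(\delta^r)$. The contribution of $Q\Psi$ is at least $\frac12$ in absolute value at $y=0$, and has Lipschitz constant $O(1/\delta)$. With Plancherel's theorem this gives
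\begin{equation}\label{Lam}
\|\Lambda\|_\infty\le C,\qquad\|\Lambda\|_2^2\le C\delta^r,\qquad|\Lambda(y)|\ge c\quad\text{for }|y|\le c\delta .
\end{equation}

Define $\cF v(x)=\delta^{-\gamma}N^{1/2}\int\chi(u)v(x-hu)\,du$ for $x\in\cR'$. Then
\[
\cF L_j(x)=\sum_i\Lambda\{(X_i-x)/h\}\ep_i ,
\]
and $\cF W_j(x)$ is centred normal with the same variance, which is at most $CN\delta^r$. Moreover,
\begin{equation}\label{filter}
\sup_{\cR'}|\cF v|+J^{r/2}\|\cF v\|_{L_2(\cR')}\le C\delta^{-\gamma}N^{1/2}\sup_\cR|v| .
\end{equation}

\subsection{The term $N^{-s}$}
Take $\delta=N^{-1/r}$, $J\asymp1/\delta$, and errors equal to $\pm1$ with equal probabilities. By (\ref{Lam}), $\cF L_j(x)$ has a bounded sixth moment, and its fourth cumulant is $N\int\Lambda^4-O(n^{-1})\ge c$. Its fourth moment therefore exceeds that of $\cF W_j(x)$ by $c$.

Half of this gap remains if $y^4$ is replaced by the bounded Lipschitz function $\min(y^4,B)$, for a large constant $B$. Hence every coupling has $E\min\{1,|\cF(L_j-W_j)(x)|\}\ge c$ for all $x\in\cR'$. Average over $x$, and use concavity and the $L_2$ bound in (\ref{filter}), to obtain
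\[
E\min\Bigl(1,CN^s\sup_\cR|L_j-W_j|\Bigr)\ge c .
\]
Thus $\sup_\cR|L_j-W_j|\ge cN^{-s}$ with probability bounded away from zero.

\subsection{The term involving $q$}
Put $t=n^{1/q}$, and take $J=1$ and $\delta^r=c_0t^2/(\la N)$, where $c_0$ is small. Let $\ep$ be symmetric, with $|\ep|=t$ with probability $1/n$ and $|\ep|=1$ otherwise. Then $E|\ep|^q\le2$.

With probability bounded away from zero, some $i$ has $X_i\in\cR'$ and $|\ep_i|=t$. Take the first such $i$, and condition on all the data except the sign of $\ep_i$. By (\ref{Lam}), at least one of the two signs gives $|\cF L_j(X_i)|\ge ct$.

On the other hand, the Gaussian tail bound on a polynomial net shows that, with probability tending to $1$,
\[
\sup_{\cR'}|\cF W_j|\le C(\la N\delta^r)^{1/2}=Cc_0^{1/2}t .
\]
Neither $c$ nor $C$ depends on $c_0$. For small $c_0$, (\ref{filter}) therefore gives, with probability bounded away from zero,
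\[
\sup_\cR|L_j-W_j|\ge ct\delta^\gamma N^{-1/2}\asymp\la^{-s}(n^{2/q}/N)^{s+1/2}.
\]
This completes the proof of part (i).

\subsection{Proof of part (ii)}
Choose $q_1\in(q,q_0)$, and let $\ep$ be symmetric and independent of $X$, with $P(|\ep|>t)=t^{-q_1}$ for $t\ge1$. Since $N^{1/2}\asymp n^{1/q_0}$, the largest $|\ep_i|$ with $X_i\in\cR'$ exceeds $n^{2c}N^{1/2}$ with probability tending to $1$, for some $c>0$.

Choose $u_0$ with $M_j(u_0)\ne0$. The bound (\ref{what}) concerns only the design, and remains valid here. It shows that the coefficient of this $\ep_i$ in $U_j(X_i-hu_0)$ has exact order $N^{-1/2}$. By symmetry, $\sup_\cR|U_j|\ge2n^c$ with probability at least $\frac12-o(1)$. But $\sup_\cR|W_j|=O_p(\la^{1/2})$. \qed

\section{Proofs of Corollaries \ref{stationary} and \ref{coverage}}

\subsection{Proof of Corollary \ref{stationary}}
For small $c'>0$ we have $|\hat h/h_1-1|\le n^{-c'}$ with probability tending to $1$. Uniformly over such bandwidths and over $x\in\cR$, the H\"older conditions give
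\[
\beta_{j,h}(x)=h_1^{2k}\{\nabla g(x)+O(n^{-c})\},\qquad
h_1^rw_{j,x,h}(y)=f(x)^{-1}M_j\{(y-x)/h_1\}+O(n^{-c}).
\]
The last remainder vanishes unless $|y-x|\le Ch_1$. Thus the Gaussian field $W_j(x,h)-\sigma f(x)^{-1/2}V_j(x/h_1)$ has standard deviation $O(n^{-c})$. By the net argument of Appendix~B, its supremum is $O_p(\la^{1/2}n^{-c})$. Since $\rho_n=O(n^{-c})$ and $N^{-1/2}\asymp h_1^{2k}$, both expansions follow from Theorem~\ref{upper}.

The same theorem shows that $\hat g$ is uniformly consistent on $\cR$, and on $\cQ$ if $f$ vanishes outside $\cQ$. So the centred residuals differ uniformly from the errors by $o_p(1)$. Consequently $E(\ep^{*2}\mid\cZ)\to\sigma^2$ in probability, and $E(|\ep^*|^{q'}\mid\cZ)=O_p(1)$, where $q'=\min(q,3)$.

By (\ref{design}) and (\ref{what}), the weights $n^{-1}\hat a_{x,\hat h}(X_i)$ are uniformly $O_p(N^{-1})$. Their squares sum to $\{1+o_p(1)\}\|M_1\|_2^2/\{Nf(x)\}$, uniformly in $x$. The Berry--Esseen theorem with moments of order $q'$ gives the final assertion. \qed

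\subsection{Proof of Corollary \ref{coverage}}
Put $\tilde b(x)=b(x)+V_2(x/h_1)/\|M_1\|_2$, and fix $t>0$. The function $\pi\{z(t),\cdot\}$ is continuous and vanishes at infinity. Hence Corollary~\ref{stationary}, the variance formula in its proof, and the consistency assumptions give
\[
\sup_{x\in\cR}\bigl|\hat\pi\{x,z(t)\}-\pi\{z(t),\tilde b(x)\}\bigr|\to0
\]
in probability. As $\pi(z,b)$ is strictly decreasing in $|b|$, for each $\delta\in(0,t)$ we have, with probability tending to $1$,
\[
\{x:|\tilde b(x)|>t+\delta\}\subseteq\bigl\{x:\hat\pi\{x,z(t)\}<1-\alpha_0\bigr\}\subseteq\{x:|\tilde b(x)|\ge t-\delta\}.
\]

The proportions of $\cR$ occupied by the first and last sets have means $F(t+\delta)$ and $F(t-\delta)$. Their variances are $O(h_1^r)$, because values of $\tilde b$ more than $Ch_1$ apart are independent. So the proportion occupied by the middle set converges in probability to $F(t)$. The first set is relatively open and the last is closed, so the same is true of the lower and upper limits of grid proportions.

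Since $F$ is strictly decreasing, and $z(\cdot)$ is continuous and strictly increasing, it follows that $\hat z_\xi\to z(t_\xi)$. Also, $\{\hat g(x)-g(x)\}/\{\hat s(x)\hat\sigma\}$ converges in law to the normal distribution with mean $b(x)$ and unit variance. Slutsky's theorem gives (i).

The first statement in (ii) follows from the monotonicity of $\pi$. If $|b(x)|>t_\xi$ then $P\{|b(x)+\tau\mathsf Z|>t_\xi\}>\frac12$. Therefore $\xi=F(t_\xi)>\frac12P\{|b(\mathsf X)|>t_\xi\}$, which is the second statement.

In the setting of (iii), $b$ is a positive constant multiple of $g''$, and so can be any smooth function. Let $0<\xi_1<\xi_2<2\xi$. Choose $b$ with $0\le b\le B$, equal to $B$ on a proportion $\xi_1$ of $\cR$ and zero outside a proportion $\xi_2$. Then
\[
F(B)\le\xi_2\bigl\{\tfrac12+\Phi(-2B/\tau)\bigr\}+2\Phi(-B/\tau)<\xi
\]
for large $B$. Hence $t_\xi<B$, and the band undercovers on a proportion at least $\xi_1$. The inequality is strict, so the example survives a small smooth perturbation of $b$ that makes all its level sets null. \qed

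\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Armstrong, T. B. and Koles\'ar, M. (2020). Simple and honest confidence intervals in nonparametric regression. \emph{Quant. Econ.} \textbf{11} 1--39.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} \textbf{178} 827--860.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.} \textbf{109} 1054--1070.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. \emph{J. Amer. Statist. Assoc.} \textbf{113} 767--779.

Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. \emph{Ann. Statist.} \textbf{48} 1718--1741.

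Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Cattaneo, M. D., Titiunik, R. and Yu, R. R. (2025). Estimation and inference in boundary discontinuity designs: Location-based methods. arXiv:2505.05670.

Cattaneo, M. D. and Yu, R. R. (2025). Strong approximations for empirical processes indexed by Lipschitz functions. \emph{Ann. Statist.} \textbf{53}. arXiv:2406.04191.

Cavaliere, G., Gon\c calves, S., Nielsen, M. \O. and Zanelli, E. (2025). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} \textbf{42} 1564--1597.

Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} \textbf{28}.

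Fang, X., Su, Z.-Y., Wang, J. and Wang, X. (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Ann. Statist.} \textbf{41} 1892--1921.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{34} 33--58.

Rio, E. (1994). Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} \textbf{98} 21--45.

Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

Rudin, W. (1959). Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} \textbf{10} 855--859.

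Villani, C. (2003). \emph{Topics in Optimal Transportation}. Amer. Math. Soc.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} \textbf{170} 821--845.

\endgroup
\end{document}
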